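# Learning with the Finite-Penalty Gradient: Global Convergence and Acute-Angled Feasible Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The solver `lapanda` differentiates a constrained optimization layer through its last augmented Lagrangian subproblem. At penalty $\rho$, the result differs from the exact gradient by $O(1/\rho)$, and this difference has been treated as an error to be reduced. We show that it can make imitation learning converge globally where the exact gradient stalls, and we determine when it does so. Consider a strongly convex layer with smooth convex constraints, fed by an overparameterized model. For generic demonstrations and all large finite penalties, training is guaranteed to enter exponential convergence within time $O(\rho)$ if and only if the feasible set has no obtuse corner. The objective and the curvature of the constraints play no role in this criterion. At an obtuse corner of a polyhedron, a linear model with four samples can be trapped forever. A correction of order $1/\rho$, costing one vector-Jacobian product, removes the angle condition. For projections onto polyhedra, the same criterion governs gradient descent at every positive penalty.

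## 1 Introduction

An optimization layer lets a learned model produce decisions that satisfy hard constraints. To train such layers without forming KKT matrices, Chen et al. (2026) freeze the multiplier of the last augmented Lagrangian subproblem and differentiate that subproblem. They prove that the sensitivity error is $O(1/\rho)$ at a converged solution. They observe stable imitation learning, and list the error as a limitation of the method.

The exact gradient, however, has a defect of its own. An active constraint hides the normal component of the residual, so training can stop at a wrong decision. The finite-penalty direction at the input of the layer vanishes only when the residual does. This suggests a question: *for which feasible sets does the error of the backward pass carry training all the way to the demonstrations?* Our contributions are as follows.

- **Angle criterion.** Global convergence within time $O(\rho)$ holds exactly for feasible sets without obtuse corners. With the exact gradient, it fails whenever the constraints exclude some point.
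- **Traps.** At every obtuse corner, we construct a four-sample linear model that stalls. For polyhedra, it stalls forever on an open set of initial weights.
- **Corrected backward pass.** One additional term gives global convergence without the angle condition and keeps the $O(1/\rho)$ accuracy.
- **Every penalty.** For projections onto polyhedra, the criterion holds for discrete gradient descent at every $\rho\in(0,\infty)$, with an explicit bound.

## 2 Related Work

Differentiating a penalized problem goes back to Fiacco (1976). It is used in `lapanda` and, for quadratic programs, by Linghu et al. (2026). Freezing the multiplier is also an instance of one-step differentiation (Bolte et al., 2023). These analyses bound the distance to the exact derivative, so they cannot show that training passes a point where the exact gradient vanishes.

The closest work is that of Veviurko et al. (2024), who identify this zero-gradient problem for convex layers. They combine a smoothed Jacobian with the projection-distance regularizer of Chen et al. (2021), and prove that an infinitesimal smoothed step does not worsen the objective. Schneider and Kuhn (2026) instead replace the layer by a homeomorphism onto the interior of the feasible set.

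Replacing the Jacobian by the identity amounts to minimizing a convex Fenchel–Young loss (Blondel et al., 2020). This direction does not approximate the gradient of the imitation loss. Our proof of Theorem 3(i) adapts the distance argument used for such updates by Kakade et al. (2011). We know of no earlier global convergence theorem, or obstruction to one, for the finite-penalty direction. Table 1 summarizes the comparison.

**Table 1: Backward directions for a convex layer.**

| Direction | Error to exact gradient | Training guarantee |
|---|---|---|
| Exact KKT | $0$ | Can stall at positive loss |
| Identity Jacobian | Not small | Minimizes a convex surrogate |
| Local smoothing | Not small | Infinitesimal step does not worsen the loss |
| Finite penalty (Theorem 1) | $O(1/\rho)$ | Global in time $O(\rho)$ iff no obtuse corner |
| Corrected (Theorem 2) | $O(1/\rho)$ | Global in time $O(\rho)$ |

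## 3 Problem Formulation

We consider the layer
$$
u(z)=\operatorname*{argmin}_{u\in\mathcal C}\ f(u)-z^\top u,\qquad \mathcal C=\{u\in\mathbb R^n: h_i(u)\le0,\ i=1,\dots,m\}. \tag{P}
$$
All inequalities are handled by the augmented Lagrangian. Affine equalities are eliminated beforehand, using orthonormal coordinates.

**Assumption 1.**

- **A1.** The functions $f$ and $h_i$ are $C^2$, each $h_i$ is convex, and $\nabla^2f\succeq\mu I$ for some $\mu>0$.
- **A2.** The set $\mathcal C$ is nonempty, and the active constraint gradients are linearly independent (LICQ) at each of its points.

Write $a_i=\nabla h_i(u)$, and let $\mathcal A(u)$ be the active set. Let $A_S$ have rows $a_i^\top$, $i\in S$, and put $G_S=A_SA_S^\top$. With $\lambda\ge0$ the multiplier of (P), define
$$
v=z-\nabla f(u)=\sum_i\lambda_ia_i,\qquad H=\nabla^2f(u)+\sum_i\lambda_i\nabla^2h_i(u).
$$
A set $S$ is *admissible* at $z$ if $\operatorname{supp}\lambda\subseteq S\subseteq\mathcal A(u)$.

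**Imitation loss.** Given demonstrations $d_1,\dots,d_N\in\mathcal C$, we stack the $N$ copies of (P) and keep the same symbols for the stacked problem, which again satisfies Assumption 1. The residual and the loss are
$$
q=u(z)-d,\qquad \Phi=\tfrac12|q|^2 .
$$
At a converged forward solution, the backward pass of Chen et al. (2026, Section 4.2) returns
$$
g_S=(H+\rho A_S^\top A_S)^{-1}q \tag{1}
$$
in place of $\nabla_z\Phi$. The exact KKT gradient is $p_S=P_Sq$. Here $P_S=Z(Z^\top HZ)^{-1}Z^\top$, where the columns of $Z$ form a basis of $\ker A_S$. We set $g_S=p_S$ when $\rho=\infty$.

**Training dynamics.** The model $z=F\theta$ is *overparameterized* if its kernel $K=FF^\top$ is positive definite. An example is the *linear model* $z_j=\Theta x_j$ with linearly independent features, for which $K=(x_j^\top x_k)_{jk}\otimes I_n$. The flow $\dot\theta=-F^\top g$ becomes
$$
\dot z=-Kg,\qquad g\in\operatorname{conv}\{g_S: S\text{ admissible at }z\}. \tag{2}
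$$
A *trajectory* is an absolutely continuous solution of (2). The convex hull allows sliding along changes of the active set. The right-hand side is upper semicontinuous and grows at most linearly, so trajectories exist for all time (Filippov, 1988).

## 4 Training with a Finite Penalty

Section 4.1 states the angle criterion, and Section 4.2 corrects the backward pass when the criterion fails. Section 4.3 treats arbitrary penalties for projection layers.

### 4.1 The Angle Criterion

We call $\mathcal C$ **acute-angled** if
$$
a_i^\top a_j\le0\qquad\text{for all }u\in\mathcal C\text{ and all distinct }i,j\in\mathcal A(u).
$$
This means that no two boundary faces meet at an interior angle above $90^\circ$. Stacking preserves the property.

The part of the residual visible to the exact gradient has size
$$
\sigma(u)=\operatorname{dist}\big(u-d,\ \operatorname{span}\{a_i:i\in\mathcal A(u)\}\big).
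$$
We call $d$ **regular** if every zero $\bar u$ of $\sigma$ has a neighborhood in $\mathcal C$ on which $\sigma(u)\ge c|u-\bar u|$ for some $c>0$. For affine constraints every $d$ is regular. In general, almost every $d$ is regular (Lemma 1).

**Theorem 1 (Angle criterion).** *Suppose Assumption 1 holds.*

*(i) Let $\mathcal C$ be acute-angled, $d$ regular, $K\succ0$, and $\mathcal B$ a bounded set. There are $\rho_0,C,c>0$ such that, for every finite $\rho\ge\rho_0$, every trajectory starting in $\mathcal B$ satisfies*
$$
|z(t)|\le C,\qquad \Phi(t)\le C\exp\big(-c\,(t-C\rho)_+\big)\qquad(t\ge0). \tag{3}
$$

*(ii) If $\mathcal C$ is not acute-angled, (3) fails for a linear model with four samples and regular, strictly feasible demonstrations. More precisely, there are $z(0)$ and $\kappa>0$ such that, for every $T$ and all sufficiently large $\rho$, we have $\Phi\ge\kappa$ on $[0,T\rho]$. If the constraints are affine, then $\Phi\ge\kappa$ on $[0,\infty)$, for all large $\rho$ and all initial points in a fixed nonempty open set.*

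*(iii) Let $\mathcal C\ne\mathbb R^n$, $N=1$ and $K\succ0$. There are a regular $d$, a nonempty open set of initial points, and $\kappa,c>0$ such that $\Phi\ge\kappa$ forever when $\rho=\infty$, and $\Phi\ge\kappa$ on $[0,c\rho]$ for all large finite $\rho$.*

*Proof.* See Appendices B.1–B.4. ∎

Thus every large finite penalty succeeds on an acute-angled set, although the limit $\rho=\infty$ fails. By (iii), the delay of order $\rho$ in (3) is sharp.

**Remark 1 (Mechanism).** The exact gradient vanishes where $q=A_S^\top y$ for some $y$. There, a finite penalty moves the multipliers with velocity approximately
$$
-\rho^{-1}(A_SK^{-1}A_S^\top)^{-1}y .
$$
Feasibility of the demonstration gives $G_Sy\ge0$. At an acute corner this implies $y\ge0$, and the drift eventually releases a constraint. At an obtuse corner, $y$ can have a negative entry. The coupling between samples can then make all multipliers grow.

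**Remark 2 (Nonlinear models).** The proof of (i) allows a time-dependent kernel within distance $1/\rho$ of $K$. By (3), $\int_0^\infty|g|\,dt=O(\rho)$, so the parameters travel a distance $O(\rho)$. Hence (3) also holds for any $C^1$ model whose tangent kernel stays within $1/\rho$ of $K$ on a ball of that radius. This is the lazy regime of Chizat et al. (2019).

### 4.2 A Corrected Backward Pass

For $\gamma>0$, replace $g$ in (2) by
$$
b=g+\frac{\gamma}{\rho}\,|q|\,v. \tag{4}
$$
Computing $v=\sum_i\lambda_ia_i$ takes one vector-Jacobian product. On bounded sets, $b$ remains within $O(|q|/\rho)$ of the exact gradient.

For a projection layer, $v$ is the gradient of the projection-distance regularizer $\frac12\operatorname{dist}^2(z,\mathcal C)$ of Chen et al. (2021). The weight in (4) makes the correction vanish at zero loss.

**Theorem 2 (Convergence without the angle condition).** *Suppose Assumption 1 holds, and fix $\gamma>0$. For the flow $\dot z=-Kb$, the conclusion of Theorem 1(i) holds whether or not $\mathcal C$ is acute-angled.*

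*Proof.* See Appendix B.1. ∎

### 4.3 Projection Layers at Every Penalty

For projections onto polyhedra, neither a large penalty nor continuous time is needed.

**Theorem 3 (Gradient descent).** *Suppose Assumption 1 holds with $f=\frac12|u|^2$ and affine constraints whose normals form the matrix $A$. Fix $\rho\in(0,\infty)$. Consider $z_{t+1}=z_t-\eta Kg_{S_t}$, where $S_t$ is admissible and $0<\eta\le1/\|K\|$.*

*(i) If $\mathcal C$ is acute-angled, then for all feasible $d$, all $K\succ0$ and all $z_0$,*
$$
\sum_{t\ge0}\Phi_t\le\frac{1+\rho\|A\|^2}{2\eta}\,(z_0-d)^\top K^{-1}(z_0-d).
$$

*(ii) Otherwise, there are a linear model with four samples, feasible demonstrations, and a nonempty open set of initial points from which $\inf_t\Phi_t>0$ and $|z_t|\to\infty$.*

*Proof.* See Appendix B.5. ∎

## 5 Examples

Table 2 applies the criterion to common layers. The simplex and the permutahedron are taken in their affine hulls, with $n\ge3$. The acute-angled polytopes were classified by Coxeter (1934): they are the orthogonal products of simplices without obtuse dihedral angles.

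**Table 2: The criterion for common feasible sets.**

| Feasible set | $a_i^\top a_j$ at corners | Acute-angled |
|---|---|---|
| Box | $0$ | Yes |
| Probability simplex | $-1/n$ | Yes |
| Monotone cone $u_1\le\dots\le u_n$ | $-1$ or $0$ | Yes |
| One smooth constraint, such as an energy budget | No corners | Yes |
| Regular polygon with at least five sides | Positive | No |
| Permutahedron, facets $T\subsetneq T'$ | $\lvert T\rvert(1-\lvert T'\rvert/n)$ | No |

**Dependence on the loss.** For the loss $\frac12q^\top Mq$ with $M\succ0$, substitute $u\mapsto M^{1/2}u$ and $z\mapsto M^{-1/2}z$. The criterion for convergence with every $K\succ0$ becomes $a_i^\top M^{-1}a_j\le0$.

Consider the joint limits of the robot arm in Chen et al. (2026), taken alone. They form a box in the state variables, so a loss on states satisfies the criterion. Their loss also includes the velocities, which gives $M=I+\Delta t^{-2}D^\top D$ for each joint, with $D$ the difference matrix. This matrix is positive definite and tridiagonal with negative entries next to the diagonal, so every entry of $M^{-1}$ is positive. The same box then has obtuse corners.

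## 6 Conclusion

The finite-penalty error moves training through regions where the exact gradient is zero. Whether this motion always reaches the demonstrations within time $O(\rho)$ is decided by the corner angles of the feasible set. A matrix-free correction of the same order as the error removes that condition.

**Limitations and future work.** First, we treat convex layers with exact forward solves and an overparameterized linear cost term. This does not cover the nonconvex, few-parameter experiments of Chen et al. (2026). Second, the constants in Theorems 1 and 2 are not explicit and may be large. Third, at curved obtuse corners we prove a delay exceeding every fixed multiple of $\rho$, but not a permanent trap. Finally, we do not know whether regularity of $d$ is needed for curved constraints.

# Appendix

## A Properties of the Layer

Vector inequalities are componentwise, and $k$ denotes the least eigenvalue of $K$. For a set $S$ of constraints, let $\mathcal M_S$ be the $C^2$ manifold on which $h_S=0$ and $A_S$ has full row rank. Define
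$$
E_S:\mathcal M_S\times\mathbb R^S\to\mathbb R^{Nn},\qquad E_S(u,y)=u-A_S(u)^\top y .
$$

**Lemma 1 (Regular demonstrations).** *Almost every $d$ is regular. If the constraints are affine, every $d$ is regular.*

*Proof.* Each $E_S$ is a $C^1$ map between manifolds of equal dimension. By Sard's theorem, almost every $d$ is a regular value of all of them. For affine constraints, each $E_S$ with nonempty domain is an affine bijection, so every $d$ is a regular value.

Fix such a $d$. Suppose that $\sigma(\bar u)=0$ and that $u_j\to\bar u$ in $\mathcal C$ with $\sigma(u_j)<|u_j-\bar u|/j$. Along a subsequence, $\mathcal A(u_j)$ is a fixed set $S\subseteq\mathcal A(\bar u)$. Then $\sigma(u_j)=|E_S(u_j,y_j)-d|$, where the least-squares coefficients $y_j$ converge by LICQ. Their limit satisfies $E_S(\bar u,\bar y)=d$. The inverse function theorem gives $|u_j-\bar u|\le C\sigma(u_j)$, a contradiction. ∎

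**Lemma 2 (Chain rule).** *The maps $u(z)$ and $\lambda(z)$ are locally Lipschitz. Along an absolutely continuous curve $z(t)$, for almost every $t$ and every $S$ admissible at $z(t)$,*
$$
\dot u=P_S\dot z,\qquad |\dot u|\le|\dot z|/\mu,\qquad \dot\Phi=p_S^\top\dot z .
$$

*Proof.* Strong convexity makes $u$ Lipschitz with constant $1/\mu$. Near a point with active set $S_0$, the multiplier is supported in $S_0$ and equals $G_{S_0}^{-1}A_{S_0}(z-\nabla f(u))$. It is therefore locally Lipschitz.

Take $t>0$ at which $z,u,\lambda$ are differentiable. For $i\in S$, the function $h_i(u(\cdot))$ has a maximum at $t$, so $A_S\dot u=0$. For $i\notin S$, the function $\lambda_i(\cdot)$ has a minimum at $t$, so $\dot\lambda_i=0$. Differentiating $z=\nabla f(u)+\sum_i\lambda_ia_i$ gives $\dot z=H\dot u+A_S^\top\dot\lambda_S$. Now apply $P_S$, using $P_SA_S^\top=0$ and $P_SH=I$ on $\ker A_S$. The remaining claims follow because $P_S$ is symmetric and $\|P_S\|\le1/\mu$. ∎

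**Lemma 3 (Backward directions).** *Let $\mathcal C_0\subseteq\mathcal C$ be compact. There is $C$ such that the following hold whenever $u\in\mathcal C_0$, $S$ is admissible and $0<\rho<\infty$.*

*(a) $\|A_S\|+\|G_S^{-1}\|\le C$, $\ |\lambda|\le C|v|$, and $\|H\|\le C(1+|v|)$.*

*(b) $\rho A_Sg_S=G_S^{-1}A_S(q-Hg_S)$, and $|g_S-p_S|\le C\|H\|^2|q|/\rho$.*

*(c) $q^\top g_S\ge\mu|g_S|^2$, and $q^\top g_S\ge|q|^2/(\|H\|+\rho\|A_S\|^2)$.*

*(d) $\sigma\le\|H\|\,|g|$ for every $g$ in (2), and $|p_{\mathcal A(u)}|\le\sigma/\mu$. This also holds for $\rho=\infty$.*

*(e) $A_Sq\ge0$, and hence $v^\top q\ge0$. If $\mathcal C$ is acute-angled, then $G_S^{-1}$ and $(I+\rho G_S)^{-1}$ have nonnegative entries.*

*Proof.* Part (a) follows from LICQ and compactness. Part (c) follows from (1), and gives $|g_S|\le|q|/\mu$.

For (b), multiply $q-Hg_S=\rho A_S^\top A_Sg_S$ by $G_S^{-1}A_S$. This proves the identity and shows that $|A_Sg_S|\le C\|H\||q|/\rho$. Also $p_S=P_SHg_S$, and $I-P_SH$ vanishes on $\ker A_S$. Therefore
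$$
g_S-p_S=(I-P_SH)A_S^\top G_S^{-1}A_Sg_S,
$$
which gives the bound.

For (d), the vector $q-Hg$ lies in the span of the active normals, and $P_{\mathcal A(u)}$ annihilates that span.

For (e), convexity gives $0\ge h_i(d)\ge-a_i^\top q$ for every active $i$. If $\mathcal C$ is acute-angled, each of $G_S$ and $I+\rho G_S$ is a positive definite matrix $Q$ with nonpositive off-diagonal entries. If $Qx\ge0$, the negative part $x_-$ satisfies $0\le x_-^\top Qx\le-x_-^\top Qx_-$. Hence $x\ge0$, which proves that $Q^{-1}$ is nonnegative. ∎

## B Theoretical Details

### B.1 Proof of Theorem 1(i) and Theorem 2

We use the direction $b$ in (4), assuming either that $\gamma>0$, or that $\gamma=0$ and $\mathcal C$ is acute-angled. We allow $\dot z=-K(t)b$ with $\|K(t)-K\|\le1/\rho$ and $\rho\ge1$. Differential inequalities hold almost everywhere.

Put $\Phi_0=\sup_{\mathcal B}\Phi$ and
$$
\mathcal C_0=\{u\in\mathcal C:\tfrac12|u-d|^2\le\Phi_0+1\},\qquad \mathcal R_L=\{z:u(z)\in\mathcal C_0,\ |z|\le L\}.
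$$
The radius $L$ is fixed in Step 3. **Unprimed constants are independent of $L$ and $\rho$. Primed constants, and the threshold meant by "large $\rho$", may depend on $L$.**

The function $\sigma$ is lower semicontinuous on $\mathcal C$, because active sets can only shrink near a point and LICQ holds. By regularity, its zeros in $\mathcal C_0$ form a finite set $\mathcal Z$, which contains $d$. Consequently, for some $r_1>0$ and all $u\in\mathcal C_0$,
$$
\operatorname{dist}(u,\mathcal Z)\le C\sigma(u),\qquad\text{and}\qquad |q|\le C\sigma(u)\ \text{ if }|q|\le r_1. \tag{5}
$$

**Step 1: The loss.** Write $g=\sum\alpha_Sg_S$ as a convex combination, and put $p=\sum\alpha_Sp_S$. On $\mathcal R_L$, Lemma 3 gives $|b|\le C'|q|$ and $|b-p|\le C'|q|/\rho$. Also $|\dot z+Kb|\le C'|q|/\rho$. Since $\dot\Phi=p^\top\dot z$ by Lemma 2, Young's inequality yields
$$
\dot\Phi\le-\tfrac k2|b|^2+C'|q|^2/\rho^2. \tag{6}
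$$
Parts (a) and (d) of Lemma 3 give
$$
\sigma\le C(1+|v|)\,|b|+C'|q|/\rho. \tag{7}
$$

**Step 2: The normal direction.** By Lemma 3(b),
$$
v^\top g_S=\rho^{-1}\lambda_S^\top G_S^{-1}A_Sq-\rho^{-1}\lambda_S^\top G_S^{-1}A_SHg_S .
$$
By Lemma 3(c), the last term has absolute value at most
$$
C'|g_S|/\rho\le\tfrac12q^\top g_S+C'/\rho^2 .
$$
Moreover,
$$
\lambda_S^\top G_S^{-1}A_Sq+\gamma|q||v|^2\ge-C_1|q| .
$$
In the acute-angled case this holds with $C_1=0$, by Lemma 3(e). If $\gamma>0$, it holds because the left side is at least $|q|(\gamma|v|^2-C|v|)$.

Once $\rho\ge\|H\|$, Lemma 3(c) gives $q^\top g_S\ge c_1|q|^2/\rho$. Choose $R\ge1$ with $(R-\frac12)c_1r_1\ge C_1+1$. Using $q^\top v\ge0$ and averaging over $S$, we obtain
$$
(v+Rq)^\top b\ge\frac{|q|}{\rho}\Big((C_1+1)\frac{|q|}{r_1}-C_1\Big)-\frac{C'}{\rho^2}.
$$
Thus, for large $\rho$,
$$
(v+Rq)^\top b\ge\frac{r_1}{2\rho}\ \text{ if }|q|\ge r_1,\qquad (v+Rq)^\top b\ge-\frac{C'}{\rho}\ \text{ otherwise}. \tag{8}
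$$
The constant $R$ does not depend on $L$.

**Step 3: A Lyapunov function.** Choose a smooth map $w$ that equals the constant $\nabla f(\bar u)-R(\bar u-d)$ near each $\bar u\in\mathcal Z$. Put
$$
s=z-w(u),\qquad \Lambda=(1+s^\top K^{-1}s)^{1/2}.
$$
For $u\in\mathcal C_0$, the quantities $\Lambda$, $1+|v|$ and $1+|z|$ are comparable up to unprimed constants.

We have $s-v-Rq=\nabla f(u)-Rq-w(u)$. This function of $u$ and the derivative $Dw$ are Lipschitz on $\mathcal C_0$ and vanish on $\mathcal Z$. By (5),
$$
|s-v-Rq|+\|Dw(u)\|\le C\sigma .
$$
Since $|\dot u|\le C|b|$, it follows that
$$
\frac{d}{dt}\log\Lambda=\frac{s^\top K^{-1}(\dot z-Dw\,\dot u)}{\Lambda^2}
\le-\frac{(v+Rq)^\top b}{\Lambda^2}+\frac{C\sigma|b|}{\Lambda}+\frac{C'|b|}{\rho}.
$$
By (7), $\sigma/\Lambda\le C|b|+C'/\rho$. Hence
$$
\frac{d}{dt}\log\Lambda\le-\frac{(v+Rq)^\top b}{\Lambda^2}+C_2|b|^2+\frac{C'}{\rho^2},
$$
where $C_2$ is independent of $L$.

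Choose $\beta>0$ with $\beta C_2\le k/4$ and $\beta\log\Lambda\le\frac12$ on $\mathcal B$. Define
$$
\mathcal E=\Phi+\beta\log\Lambda\ge0 .
$$
The set $\{\mathcal E\le\Phi_0+\frac12\}$ contains $\mathcal B$, is bounded, and does not depend on $L$. Fix $L$ so that $|z|\le L-1$ on this set. The set then lies in the interior of $\mathcal R_L$. On $\mathcal R_L$, (6) gives
$$
\dot{\mathcal E}\le-\tfrac k4|b|^2-\beta\,\frac{(v+Rq)^\top b}{\Lambda^2}+\frac{C'}{\rho^2}. \tag{9}
$$

**Step 4: The two phases.** If $|q|\le r_1$ and $\rho$ is large, (5) and (7) give $|q|\le C'|b|$. Then (6) gives $\dot\Phi\le-c'\Phi$.

Suppose a trajectory reaches a point with $|q|\le r_0\le r_1/2$ and $|z|\le L-1$. Since $|\dot z|\le C'|q|$, it travels at most a further $C'r_0$ while it remains in $\mathcal R_L$. Fix $r_0$ with $C'r_0<1$. Such a trajectory never leaves $\mathcal R_L$, and its loss decays exponentially.

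Before that time, (8) and (9) give
$$
\dot{\mathcal E}\le-\frac{c'}{\rho}+\frac{C'}{\rho^2}\quad\text{if }|q|\ge r_1,\qquad
\dot{\mathcal E}\le-c'r_0^2+\frac{C'}{\rho}\quad\text{if }r_0\le|q|\le r_1 .
$$
For large $\rho$, both imply $\dot{\mathcal E}\le-c'/\rho$. The trajectory therefore stays in $\{\mathcal E\le\Phi_0+\frac12\}$ until $|q|\le r_0$, which happens within time $C'\rho$. This proves (3). ∎

### B.2 Motion along a Plateau

Let $\bar u\in\mathcal C$ have active set $S\neq\emptyset$, and put $\bar A=A_S(\bar u)$. Let $d=\bar u-\bar A^\top y$ be feasible, where $y\ne0$ and
$$
I-\sum_{i\in S}y_i\nabla^2h_i(\bar u)\succ0. \tag{10}
$$
Define
$$
B=\bar AK^{-1}\bar A^\top,\qquad \nu=-B^{-1}y,\qquad e=u-\bar u .
$$

By (10), $\bar u$ is a nondegenerate local minimizer of the loss on $\mathcal M_S$. Choose $\delta>0$ so that constraints outside $S$ are inactive for $|e|\le\delta$. Shrinking $\delta$, we may assume that on this part of $\mathcal M_S$,
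$$
\sigma\asymp|e|,\qquad \Delta:=\Phi-\tfrac12|\bar u-d|^2\asymp|e|^2 .
$$
Here $\asymp$ means equality up to positive constant factors. On the open set
$$
\mathcal N_L=\{z:|e|<\delta,\ 0<\lambda_i<L\text{ for all }i\in S\},
$$
only $S$ is admissible, and $\Phi\ge\kappa:=\frac12|\bar u-d|^2>0$.

**Lemma 4 (Multiplier drift).** *For each $L$ there is $C$ with the following property. For $\rho\in[1,\infty]$, as long as a trajectory of (2) has stayed in $\mathcal N_L$,*
$$
|e(t)|\le C\big(|e(0)|+\rho^{-1}\big),\qquad
\Big|\lambda_S(t)-\lambda_S(0)-\frac t\rho\,\nu\Big|\le C\Big(|e(0)|+\frac1\rho+\frac t{\rho^2}\Big).
$$
*For affine constraints, $L=\infty$ is allowed.*

*Proof.* The matrix $H$ is bounded on $\mathcal N_L$. Lemma 3(b),(d) gives $c|e|\le|g|\le C(|e|+\rho^{-1})$. As in (6), $\dot\Delta\le-c\Delta+C\rho^{-2}$. Therefore
$$
|e(t)|\le C\big(|e(0)|\exp(-ct/2)+\rho^{-1}\big). \tag{11}
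$$

The vector $G_S^{-1}A_Sq$ is Lipschitz in $u$ and equals $y$ at $\bar u$. By Lemma 3(b), $A_Sg=\rho^{-1}\big(y+O(|e|+\rho^{-1})\big)$, and $A_Sg=0$ when $\rho=\infty$. Since $\bar A-A_S=O(|e|)$,
$$
\frac{d}{dt}\,\bar AK^{-1}z=-\bar Ag=\rho^{-1}B\nu+O(|e|^2+\rho^{-2}).
$$
Integrate using (11), and substitute
$$
\bar AK^{-1}z=\bar AK^{-1}\nabla f(\bar u)+B\lambda_S+O(|e|).
$$
This gives the second estimate. For affine constraints, $H=\nabla^2f(u)$ and $A_S=\bar A$, so no constant depends on $L$. ∎

### B.3 Four Samples at an Obtuse Corner

**Lemma 5.** *Let $a_1,a_2\in\mathbb R^n$ be linearly independent. Let $Q\in\mathbb R^{2\times2}$ be symmetric positive definite with $Q_{12}>0$. Put*
$$
\bar A=\operatorname{diag}\left(\begin{bmatrix}a_1^\top\\a_2^\top\end{bmatrix},\begin{bmatrix}a_1^\top\\a_2^\top\end{bmatrix},a_1^\top,a_2^\top\right)\in\mathbb R^{6\times4n}.
$$
*There are a $4\times4$ matrix $\Gamma\succ0$ and a vector $\nu>0$ such that $y=-\bar A(\Gamma\otimes I_n)\bar A^\top\nu$ satisfies $\operatorname{diag}(Q,Q,1,1)\,y>0$.*

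*Proof.* The off-diagonal entries of $Q^{-1}$ are negative. For $j=1,2$, we can therefore choose $y^j\in\mathbb R^2$ with $Qy^j>0$ and $y^j_j<0$. Put $y^{j+2}=-y^j_j/2>0$.

In the plane spanned by $a_1,a_2$, define $\xi_1,\dots,\xi_4$ by
$$
a_i^\top\xi_j=y^j_i,\qquad \xi_{j+2}=-\xi_j-c_ja_j,\qquad c_j=y^{j+2}/|a_j|^2\qquad(i,j=1,2).
$$
Then $a_j^\top\xi_{j+2}=y^{j+2}$.

In orthonormal coordinates of the plane, let $X$ have rows $a_1,a_2,a_1,a_2$, and let $Y$ have rows $\xi_1,\dots,\xi_4$. We have
$$
D:=-Y^\top X=c_1a_1a_1^\top+c_2a_2a_2^\top\succ0 .
$$
Set
$$
\Gamma=YD^{-1}Y^\top+\big(I-X(X^\top X)^{-1}X^\top\big).
$$
Then $\Gamma X=-Y$. Both summands are positive semidefinite. A vector annihilated by both has the form $X\zeta$ with $D\zeta=0$, so $\Gamma\succ0$.

For $\nu^0=(1,0,0,1,1,1)$, we have $\bar A^\top\nu^0=(a_1,a_2,a_1,a_2)$. Hence
$$
-\bar A(\Gamma\otimes I_n)\bar A^\top\nu^0=(y^1,y^2,y^3,y^4).
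$$
The required inequalities are strict, so they persist for $\nu=\nu^0+\varepsilon\mathbf 1$ with small $\varepsilon>0$. ∎

The kernel $K=\Gamma^{-1}\otimes I_n$ belongs to the linear model whose features are the columns of $\Gamma^{-1/2}$.

### B.4 Proof of Theorem 1(ii) and (iii)

**Choice of demonstrations.** Suppose $\bar u\in\mathcal C$ has active set $S$ and $\bar A\bar A^\top y>0$. Multiply $y$ by a small positive number. Then (10) holds, and $d=E_S(\bar u,y)$ is strictly feasible, because $h_S(d)=-\bar A\bar A^\top y+O(|y|^2)$.

The derivative of $E_S$ sends $(\xi,y')$, with $\bar A\xi=0$, to
$$
\Big(I-\sum_{i\in S}y_i\nabla^2h_i(\bar u)\Big)\xi-\bar A^\top y'.
$$
Pairing with $\xi$ and using (10) and LICQ shows that it is injective. Thus $E_S$ is a local diffeomorphism. By Lemma 1, an arbitrarily small change of $(\bar u,y)$ makes $d$ regular. This change preserves (10), strict feasibility, and the inequality $\nu>0$ if it holds.

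In both claims below, put $z^0=\nabla f(\bar u)+\bar A^\top\mathbf 1$. At this point $e=0$ and $\lambda_S=\mathbf 1$.

**Claim (ii).** Suppose constraints $1$ and $2$ are active at a point where $a_1^\top a_2>0$. Apply Lemma 5 with $Q$ the Gram matrix of these normals, and take $K=\Gamma^{-1}\otimes I_n$.

By LICQ, there are feasible points arbitrarily close to this point whose active sets are exactly $\{1,2\}$, $\{1\}$ and $\{2\}$. Stack four such points, with active sets $\{1,2\},\{1,2\},\{1\},\{2\}$, to form $\bar u$. If they are close enough, continuity shows that $y=-B\nu$ satisfies $\bar A\bar A^\top y>0$, where $\nu>0$. Choose $d$ as above.

Given $T$, take $L=3+T|\nu|$ and $z(0)=z^0$. For large $\rho$ and $t\le T\rho$, Lemma 4 gives
$$
|e(t)|\le\delta/2,\qquad |\lambda_S(t)-\mathbf 1-t\nu/\rho|\le\tfrac12
$$
up to the first exit from $\mathcal N_L$. These bounds exclude an exit. Hence $\Phi\ge\kappa$ on $[0,T\rho]$, which contradicts (3) when $T>C$ and $\rho$ is large.

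For affine constraints, take $L=\infty$. If $z(0)$ is near $z^0$ and $\rho$ is large, Lemma 4 gives $|e(t)|\le\delta/2$ and
$$
\lambda_S(t)\ge\tfrac12\mathbf 1+\frac{t}{2\rho}\,\nu .
$$
The trajectory never exits, so $\Phi\ge\kappa$ for all time.

**Claim (iii).** The set $\mathcal C$ has a boundary point. By LICQ, it has a point $\bar u$ with exactly one active constraint. Take $y>0$, choose $d$ as above, and put $L=3$ and $c=1/(4|\nu|)$.

Let $z(0)$ be near $z^0$. Lemma 4 gives $|e(t)|\le\delta/2$ and $|\lambda_S(t)-1|\le\frac12$ for all $t$ when $\rho=\infty$. It gives the same bounds for $t\le c\rho$ when $\rho$ is large and finite. The trajectory stays in $\mathcal N_3$ during these times, so $\Phi\ge\kappa$. ∎

### B.5 Proof of Theorem 3

Here $H=I$, $z-d=q+v$, and
$$
A_Sg_S=(I+\rho G_S)^{-1}A_Sq. \tag{12}
$$

**Claim (i).** By (12) and Lemma 3(e), $v^\top g_S\ge0$. Put $V_t=\frac12(z_t-d)^\top K^{-1}(z_t-d)$ and $g=g_{S_t}$. Lemma 3(c) and $\eta\|K\|\le1$ give $\eta\,g^\top Kg\le q^\top g$. Hence
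$$
V_{t+1}=V_t-\eta(q+v)^\top g+\tfrac{\eta^2}{2}g^\top Kg
\le V_t-\tfrac\eta2q^\top g\le V_t-\frac{\eta\,\Phi_t}{1+\rho\|A\|^2}.
$$
Summing over $t$ proves the claim.

**Claim (ii).** Choose $\bar u$ and $S$ as in Claim (ii) of Appendix B.4. Apply Lemma 5 with $Q=I+\rho G$, where $G$ is the Gram matrix of the two normals. With $K=\Gamma^{-1}\otimes I_n$, we obtain $\nu>0$ and $y=-B\nu$ such that $(I+\rho\bar A\bar A^\top)y>0$.

For small $\varepsilon>0$, choose $\bar q\in\operatorname{range}\bar A^\top$ with
$$
\bar A\bar q=\varepsilon(I+\rho\bar A\bar A^\top)y>0 .
$$
Then $d=\bar u-\bar q$ is strictly feasible.

Let $P$ be the orthogonal projector onto $\ker\bar A$. Write $z=\bar u+e+\bar A^\top\lambda$ with $e=Pe$. There is $\delta>0$ such that, in the region where $|e|<\delta$ and $\lambda>0$, we have $u(z)=\bar u+e$ and only $S$ is admissible. In this region,
$$
g_S=e+\bar g,\qquad \bar g=(I+\rho\bar A^\top\bar A)^{-1}\bar q,\qquad |\bar g|\le C\varepsilon,\qquad \bar Ag_S=\varepsilon y,
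$$
where the last identity follows from (12).

The tangential update is $e_{t+1}=e_t-\eta PK(e_t+\bar g)$. It gives $|e_{t+1}|\le(1-\eta k)|e_t|+C\eta\varepsilon$, and hence $|e_t|\le|e_0|+C\varepsilon$. Also,
$$
\bar AK^{-1}(z_{t+1}-z_t)=\eta\varepsilon B\nu,
$$
so
$$
\lambda_t=\lambda_0+t\eta\varepsilon\nu-B^{-1}\bar AK^{-1}(e_t-e_0).
$$
Take $\varepsilon$ and $|e_0|$ small, and $\lambda_0>\mathbf 1$. By induction, all iterates remain in the region. Thus $\lambda_t\to\infty$, and
$$
\Phi_t=\tfrac12|e_t|^2+\tfrac12|\bar q|^2\ge\tfrac12|\bar q|^2>0 .
$$
This proves the claim. ∎
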